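# Cross-validation for individual coefficients in varying coefficient models

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the coefficients of a varying coefficient model differ in smoothness, it is customary to give each its own smoothing parameter and to select all of these by cross-validation. We determine when this estimates a given coefficient at its own rate. We treat cosine series estimators, with bounded covariates, a Lipschitz design, homoscedastic sub-Gaussian errors and coefficients of smoothness above 1/2. The answer depends on one number κ, computed from the conditional correlations of the covariates. If κ < 1, cross-validation, generalized cross-validation and AIC attain the oracle risk of the coefficient up to a constant, whatever the other coefficients are. If κ > 1, then in the worst case even a constant coefficient is estimated only at the rate of the roughest one, and every selector that is optimal for prediction fails in the same way. The first case includes all models with two covariates. The second includes a balanced comparison of three groups. An explicit family of examples shows that penalized splines tuned by generalized cross-validation or restricted likelihood can also fail. A two-step selector attains the oracle risk for every κ.

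*Key words and phrases.* Varying coefficient models, cross-validation, multiple smoothing parameters, oracle inequality, irrepresentable condition.

## 1. Introduction

**1.1. Background.** The varying coefficient model [Hastie and Tibshirani (1993)] is

$$Y=\sum_{j=1}^p a_j(U)X_j+\varepsilon. \tag{1.1}$$

Fan and Zhang (1999) observed that the $a_j$ may differ in smoothness, and that a local fit with one bandwidth can then estimate a smooth coefficient only at the rate of a rough one. They removed this loss by a two-step method. They also discussed a single fit with one smoothing parameter for each coefficient. They noted that the $p$ parameters must be chosen together, and left the rates of such a fit open.

The single fit has become common practice. Its parameters are chosen by cross-validation or a related criterion [Gu and Wahba (1991), Huang, Wu and Zhou (2002), Wood (2011)]. The selected values are sometimes reported as the scales on which the effects vary [Fotheringham, Yang and Kang (2017)]. Classical theory shows that cross-validation gives a prediction error within a factor $1+o(1)$ of the best one [Shibata (1981), Li (1987)]. This says little about a smooth coefficient, because its optimal error is hidden in the $o(1)$.

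Related work does not settle the matter. The adaptive bounds of Klopp and Pensky (2015) concern the whole vector of coefficients. Benhaddou, Chokri and Pinschenat (2026) choose series dimensions from known smoothness. Rates for one component in the presence of rougher ones are known for additive models [Wahl (2014), van de Geer and Muro (2015)] and for a binary covariate [Kennedy, Balakrishnan, Robins and Wasserman (2024), Hou and Li (2026)], with tuning designed for that purpose. To our knowledge, no earlier result says when joint cross-validation gives each coefficient of (1.1) its own rate.

**1.2. Estimation methods.** Let $(U_i,X_i,Y_i)$, $i\le n$, be a random sample from (1.1), with $U\in[0,1]$ and $p\ge2$. Put $\phi_0=1$ and $\phi_k(u)=\sqrt2\cos(\pi ku)$. Let $\Pi_L$ be the projection on the $\phi_k$ with $k<L$. For $K=(K_1,\dots,K_p)$, put $|K|=\sum_jK_j$ and

$$S_K=\{s=(s_1,\dots,s_p)^T:\ s_j=\Pi_{K_j}s_j\text{ for all }j\}.$$

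The estimator $\hat a_K$ minimizes $\sum_i\{Y_i-s(U_i)^TX_i\}^2$ over $S_K$. We select $K$ by cross-validation and study the error for $a_p$. Any other coefficient can be treated by relabelling.

The obstacle is easy to describe. Suppose that $a_3=0$, that $a_1=a_2$ is rough, and that $X_3$ is close to a multiple of $X_1+X_2$. At frequencies where the signal is near the noise level, one parameter attached to $X_3$ does almost the work of two attached to $X_1$ and $X_2$. The criterion then uses $X_3$ as a proxy, and $\hat a_3$ becomes rough. A larger sample only moves the effect to higher frequencies.

We show that this is the only way in which cross-validation can fail, and we find the threshold at which it occurs. The threshold is related to the exact recovery condition of Tropp (2004), which is the irrepresentable condition of Zhao and Yu (2006) taken over all signs.

**1.3. Outline of the paper.** Section 2 specifies the selectors. Section 3 defines the index κ and gives explicit bounds for it. The main results are in Section 4, examples in Section 5 and proofs in Section 6.

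## 2. Practical implementation of the selectors

Put $N_0=\lceil\log^2n\rceil$ and $N=\lfloor n^{1/2}/\log^2n\rfloor$. The candidates are $K\in\mathcal K=\{N_0,\dots,N\}^p$. With $\hat e_i(K)$ the residuals, let $\hat K$ minimize

$$\mathrm{CV}(K)=\sum_{i=1}^n\hat e_i(K)^2\,\chi\{h_i(K)\}, \tag{2.1}$$

and write $\hat a=\hat a_{\hat K}$. For leave-one-out cross-validation, the $h_i$ are the leverages and $\chi(h)=(1-h)^{-2}$. Generalized cross-validation (GCV) uses the same $\chi$ with $h_i=|K|/n$. AIC corresponds to $h_i=|K|/n$ and $\chi(h)=e^{2h}$. Our results hold for all three.

The two-step selector follows the plan of Fan and Zhang (1999). First fit the largest model $K=(N,\dots,N)$. Denote its design matrix by $\mathbb X$, its mean squared residual by $\hat\sigma^2$, and its estimate of $a_p$ by $\tilde a_p=\sum_{k<N}\tilde\theta_k\phi_k$. Let $\hat v_k$ be the diagonal entry of $\hat\sigma^2(\mathbb X^T\mathbb X)^{-1}$ belonging to $\tilde\theta_k$. Then set

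$$\hat a_{p,\mathrm{TS}}=\Pi_{\hat L}\tilde a_p,\qquad \hat L=\mathop{\rm argmin}_{N_0\le L\le N/2}\ \sum_{k<L}(2\hat v_k-\tilde\theta_k^2). \tag{2.2}$$

We also consider penalized splines of integer order $m\ge1$ in the same basis. They minimize

$$\sum_i\{Y_i-s(U_i)^TX_i\}^2+n\sum_j(\pi t_j)^{-2m}\int_0^1\{s_j^{(m)}\}^2$$

over $S_{(N,\dots,N)}$, with $t\in\{1,\dots,N\}^p$. In coordinates the penalty is $n\theta^T\Lambda\theta$, where $\Lambda$ is diagonal with entries $(k/t_j)^{2m}$. Let $H_t$ be the hat matrix, $\mathbf Y$ the response vector and $\hat G=\mathbb X^T\mathbb X/n$. The parameter $t$ minimizes one of

$$\frac{|(I-H_t)\mathbf Y|^2}{(1-\operatorname{tr}H_t/n)^2},\qquad \mathbf Y^T(I-H_t)\mathbf Y+\hat\sigma^2\{\log\det(\hat G+\Lambda)-\log{\det}_+\Lambda\}. \tag{2.3}$$

Here $\det_+$ is the product of the nonzero eigenvalues. These criteria are GCV and restricted maximum likelihood (REML) with $\hat\sigma^2$ plugged in.

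## 3. Formulas for the proxy index

Let $\Omega(u)=E(XX^T\mid U=u)$. For $A\subset\{1,\dots,p\}$ and $v\in\mathbb R^p$, define

$$V_A(u,v)=\min_{w:\ w_j=0\text{ for }j\notin A}(v-w)^T\Omega(u)(v-w).$$

This is the part of the signal $v^TX$ that the covariates in $A$ cannot explain at $U=u$.

For $x\in[0,1]^{p-1}$ and $0<t\le1$, put $A_t(x)=\{j<p:x_j\ge t\}$. If $K_p=J$ and $K_j=x_jJ$, then the fit uses the covariates $A_t(x)\cup\{p\}$ at frequency about $tJ$. Call a random vector $\xi\in[0,1]^{p-1}$ a *substitute* for $x$ if

$$E\,V_{A_t(\xi)}(u,v)\le V_{A_t(x)\cup\{p\}}(u,v)\quad\text{for all }t,\ u\text{ and all }v\text{ with }v_p=0. \tag{3.1}$$

A substitute does without $X_p$, yet on average fits every signal carried by the other covariates at least as well. The *proxy index* is

$$\kappa=\sup_x\ \inf_\xi\ E\sum_{j<p}(\xi_j-x_j), \tag{3.2}$$

where the infimum is over substitutes for $x$. It counts the parameters needed to replace one parameter of $a_p$.

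The vector $(1,\dots,1)$ is always a substitute. Taking $t=x_j$ and the $j$th unit vector for $v$ shows that $\xi\ge x$ almost surely. Hence $0\le\kappa\le p-1$.

For explicit bounds, scale each covariate to have second moment one given $U=u$. Let $\gamma_j(u)$ be the coefficients in the least squares regression of $X_p$ on $X_1,\dots,X_{p-1}$. Let $\rho^2(u)$ be the explained second moment and $\rho_j(u)=E(X_jX_p\mid U=u)$.

**Proposition 1.** *Let $\Omega(u)$ be positive definite for every $u$.*

(a) *If $\bar\gamma=\sum_{j<p}\sup_u|\gamma_j(u)|\le1$, then $\kappa\le\bar\gamma^2$.*

(b) *If, at some $u$, the covariates $X_1,\dots,X_{p-1}$ are orthogonal and $\sum_j|\gamma_j(u)|>1$, then $\kappa>1$.*

(c) *If, at some $u$, $\rho^2(u)$ exceeds $1/2$ and every $|\rho_j(u)|$, then $\kappa>1$.*

## 4. Main results

Write $\|\cdot\|$ for the $L_2[0,1]$ norm, and let

$$\mathcal F(\alpha,C_0)=\{g:\ \|g\|\le C_0,\ \|g-\Pi_Lg\|\le C_0L^{-\alpha}\text{ for }L\ge1\}.$$

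This class contains the Sobolev ellipsoid of order $\alpha$ in the cosine basis. For large $\alpha$ it entails the usual boundary conditions. We use the following conditions.

1. $X$ is bounded. The density $f$ of $U$ and the matrix $\Omega$ are Lipschitz on $[0,1]$. For every $u$, $f(u)>0$ and $\Omega(u)$ is positive definite.
2. $\varepsilon$ is independent of $(U,X)$ and sub-Gaussian, with mean zero and variance $\sigma^2>0$.
3. Every $a_j$ belongs to $\mathcal F(\alpha_0,C_0)$, for some $\alpha_0>1/2$.

Constants $c,C>0$ may depend on the law of $(U,X,\varepsilon)$ and on the smoothness classes, but not on $n$ or on $a$ within those classes. "With high probability" means with probability at least $1-C/n$ for all large $n$. The benchmark is the oracle risk

$$r_n(g)=\min_{L\ge N_0}\{\|g-\Pi_Lg\|^2+L/n\}.$$

This is the order of the risk of the best series estimator with at least $N_0$ terms when the other coefficients are known. For $g\in\mathcal F(\beta,C_0)$ it is $O(n^{-2\beta/(2\beta+1)})$, the optimal rate.

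We first show that cross-validation can harm a coefficient only by giving it too many parameters.

**Theorem 1.** *Under conditions 1–3, with high probability,*

$$c\,\hat K_p/n\le\|\hat a_p-a_p\|^2\le C\{r_n(a_p)+\hat K_p/n\}.$$

The next two theorems decide whether this happens.

**Theorem 2.** *Under conditions 1–3, if $\kappa<1$, then with high probability*

$$\hat K_p\le Cn\,r_n(a_p)\qquad\text{and}\qquad\|\hat a_p-a_p\|^2\le C\,r_n(a_p).$$

Thus, if the index of every covariate is below one, a single cross-validated fit estimates all coefficients at their own rates. It needs neither undersmoothing nor knowledge of which coefficients are smooth.

**Theorem 3.** *Suppose that conditions 1 and 2 hold, $\kappa>1$ and $1/2<\alpha<\beta$. For each large $n$ there are $a_1,\dots,a_{p-1}\in\mathcal F(\alpha,C_0)$ such that, for every $a_p\in\mathcal F(\beta,C_0)$, with high probability*

$$\hat K_p\ge c\,n^{1/(2\alpha+1)}\qquad\text{and}\qquad c\,n^{-2\alpha/(2\alpha+1)}\le\|\hat a_p-a_p\|^2\le C\,n^{-2\alpha/(2\alpha+1)}.$$

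*The lower bounds hold simultaneously for all $K\in\mathcal K$ whose prediction error $\int(\hat a_K-a)^T\Omega(\hat a_K-a)f$ is at most $1+c$ times the smallest one. Along a subsequence of sample sizes, the conclusions hold for functions $a_1,\dots,a_{p-1}$ that do not depend on $n$.*

**Remark 1.** When $\kappa>1$, no rule for choosing $K$ is both asymptotically optimal for prediction and rate optimal for $a_p$. This differs from the familiar overselection by prediction criteria [for example, Leng, Lin and Wahba (2006)]. Here the number of superfluous parameters grows as a power of $n$, and the rate of estimation changes. A heavier fixed penalty does not help. If $\chi(h)=e^{\tau h}$ with $\tau>1$, the proofs below apply with $(\tau-1)\sigma^2|K|$ in place of $\sigma^2|K|$, and the threshold is again $\kappa=1$.

We now turn to penalized splines. In the next result the coefficient functions are fixed and the conclusion holds along the full sequence of sample sizes.

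**Theorem 4.** *Suppose that condition 2 holds, and that $U$ is uniform and independent of the bounded vector $X$. Let $q=p-1\ge2$ and $0<\rho<1$. Suppose that $X_1,\dots,X_q$ are orthonormal, $EX_p^2=1$, and $EX_jX_p=\rho q^{-1/2}$ for $j\le q$. Let*

$$a_1=\dots=a_q=q^{-1/2}\sum_{k\ge1}k^{-\alpha-1/2}\phi_k,\qquad a_p=0,\qquad 1/2<\alpha<m.$$

*If*

$$q^{-2\alpha/(2\alpha+1)}+(1-\rho^2)^{(m-\alpha)/\{m(2\alpha+1)\}}<1, \tag{4.1}$$

*then the spline estimate of $a_p$ selected by either criterion in (2.3) has squared error at least $c\,n^{-2\alpha/(2\alpha+1)}$, with probability tending to one.*

Inequality (4.1) holds for any given $\rho$ when $q$ is large. It holds for any given $q\ge2$ when $\rho$ is close to one.

Finally, the two-step selector does not depend on κ for its success. Its analysis follows the classical pattern for Mallows' criterion.

**Theorem 5.** *Under conditions 1–3, with high probability,*

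$$\|\hat a_{p,\mathrm{TS}}-a_p\|^2\le\{1+o(1)\}\min_{N_0\le L\le N/2}\|\Pi_L\tilde a_p-a_p\|^2\le C\,r_n(a_p).$$

**Remark 2.** The boundary case $\kappa=1$ is not decided here. For splines we prove only a sufficient condition for failure. Kernel backfitting is not covered.

## 5. Examples

*Example 1.* If $p=2$, then $\bar\gamma=\sup_u|\rho_1(u)|<1$ under condition 1, so Theorem 2 applies to both coefficients. If $a_1$ has smoothness 2 and $a_2$ has smoothness 4, one cross-validated fit attains both $n^{-4/5}$ and $n^{-8/9}$.

*Example 2.* For equicorrelated covariates with constant correlation $r\in[0,1)$, we have $\bar\gamma=(p-1)r/\{1+(p-2)r\}<1$. Cross-validation succeeds however strong the collinearity is. For centred covariates with the constant correlations of the three pollutants in Table 1 of Fan and Zhang (1999), the values of $\bar\gamma$ are 0.56, 0.92 and 0.84. Theorem 2 applies to all three.

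*Example 3.* If $\Omega$ is constant and $X_1,\dots,X_{p-1}$ are orthogonal, Proposition 1 places the threshold exactly at $\sum_j|\rho_j|=1$. With five such covariates, a common correlation above 0.2 with $X_p$ causes failure. The variance inflation factor of $X_p$ at the threshold is only 1.25.

*Example 4.* Consider $p$ equally likely groups, with membership independent of $U$. Let $X_p=1$, and let $X_1,\dots,X_{p-1}$ indicate the groups other than the reference group. Then $a_p$ is the regression curve of the reference group, and $\sum_j|\gamma_j|=(p-1)/\sqrt p$. Cross-validation estimates $a_p$ at its own rate with two groups. With three or more groups it fails in the worst case.

## 6. Proofs

Put $M=f\Omega$ and $\langle g,g'\rangle_M=\int g^TMg'$. Then $\|g\|_M^2=E\{g(U)^TX\}^2\asymp\|g\|^2$. Let $a_K$ be the projection of $a$ on $S_K$ in this inner product, and set

$$b_K=a-a_K,\qquad R(K)=n\|b_K\|_M^2+\sigma^2|K|.$$

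For $K\le K'$ coordinatewise, put

$$\Delta(K,K')=n\|a_{K'}-a_K\|_M^2=n\|b_K\|_M^2-n\|b_{K'}\|_M^2.$$

The letter $\eta$ denotes a deterministic quantity that tends to zero uniformly in $a$. It may change from line to line.

The *frequencies* of a function are the indices of its nonzero cosine coefficients. By Jackson's theorem, a Lipschitz matrix function $W$ has a cosine polynomial approximation $\tilde W$ of degree at most $\omega$, with uniform error $C/\omega$. Entries that vanish identically can be kept zero. Multiplication by $\tilde W$ moves frequencies by at most $\omega$. Hence

$$\Big|\int g^TWg'\Big|\le C\|g\|\,\|g'\|/\omega \tag{6.1}$$

whenever the frequencies of $g$ and $g'$ are more than $\omega$ apart. Suppose that $\|\Pi_Lg\|^2\le CL/n$ for all $L\ge N_0$. Applying (6.1) to the blocks $[2^iL,2^{i+1}L)$, $i\ge1$, and summing gives

$$\Big|\int(g-\Pi_{2L}g)^TWg'\Big|\le C\|g'\|(nL)^{-1/2}\qquad\text{if }g'=\Pi_Lg',\ L\ge N_0. \tag{6.2}$$

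Let $T_A(u)$ be the $M(u)$-orthogonal projection on the vectors supported on $A$. It is Lipschitz in $u$. The matrix $W_A=M(I-T_A)$ is symmetric, its rows in $A$ vanish, $W_AM^{-1}W_A=W_A$, and $v^TW_Av=fV_A(\cdot,v)$.

We use three concentration inequalities. Let $\zeta_1,\dots,\zeta_n$ be i.i.d. vectors in $\mathbb R^d$ with $|\zeta_i|\le B$, and let $\boldsymbol\varepsilon$ be the error vector.

(I) If $E\zeta_i\zeta_i^T=I$ and $0<\delta<1$, then $\|n^{-1}\sum\zeta_i\zeta_i^T-I\|\le\delta$ outside an event of probability $2d\exp(-n\delta^2/3B^2)$ [Tropp (2012)].

(II) If $E\zeta_i=0$ and $E\zeta_i\zeta_i^T\preceq\tau^2I$, then $|n^{-1/2}\sum\zeta_i|\le C\{\tau(d+x)^{1/2}+Bxn^{-1/2}\}$ outside an event of probability $e^{-x}$ [Bousquet (2002)].

(III) For a fixed symmetric matrix $Q$, a fixed vector $\nu$ and $x\ge1$, outside an event of probability $4e^{-x}$,

$$|\boldsymbol\varepsilon^TQ\boldsymbol\varepsilon-\sigma^2\operatorname{tr}Q|\le C(\|Q\|_Fx^{1/2}+\|Q\|x),\qquad|\nu^T\boldsymbol\varepsilon|\le C|\nu|x^{1/2}$$

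[Rudelson and Vershynin (2013)].

We always take $x=C\log n$, so (II) and (III) hold simultaneously for polynomially many choices. We apply (III) conditionally on the design.

The first lemma controls differences of the criterion. Its error term involves only the part in which two models differ. This is what allows us to see a smooth coefficient beneath a rough one.

**Lemma 1.** *Under conditions 1–3, with high probability, the following hold for all $K\le K'$ in $\mathcal K$, with $d=|K'|-|K|$:*

$$|\mathrm{CV}(K)-\mathrm{CV}(K')-R(K)+R(K')|\le\eta\{\Delta(K,K')+d+N_0\}, \tag{6.3}$$

$$\big|n\|\hat a_K-a\|_M^2-R(K)\big|\le\eta R(K), \tag{6.4}$$

$$n\|\hat a_{K,p}-a_{K,p}\|^2\le CK_p,\qquad n\|\hat a_{K,p}-a_p\|^2\ge cK_p. \tag{6.5}$$

**Proof.** *Step 1: the approximation error is uniformly small.* Extend all functions evenly, with period 2. Let $\Pi$ truncate the $j$th Fourier series to $|k|<K_j$. The projection $g^*$ of a function $g$ on $S_K$ satisfies $\Pi Mg^*=\Pi Mg$. Since $\Pi$ commutes with differentiation,

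$$\Pi M(g^*)'=\Pi\{Mg'+M'(g-g^*)\}.$$

Taking the inner product with $(g^*)'$ gives $\|(g^*)'\|\le C(\|g'\|+\|g\|)$. So the projection is bounded on $L_2$ and on the Sobolev space $H^1$, uniformly in $K$. By interpolation it is bounded on $H^s$, where we fix $1/2<s<\min(\alpha_0,1)$.

It follows that $\|b_K\|_{H^s}\le C$. Also $\|b_K\|\le CN_0^{-s}$ for $K\in\mathcal K$. Splitting the cosine series at $N_0$ and using the Cauchy–Schwarz inequality gives

$$\sup_u|b_K(u)|\le CN_0^{1/2-s}\le\eta.$$

*Step 2: the design.* Write $\mathbf g$ for the vector $(g(U_i)^TX_i)_{i\le n}$. For $g\in S_{(N,\dots,N)}$ we have $\sup|g|^2\le2N\|g\|^2$. By (I), with $\delta=C(N\log n/n)^{1/2}$,

$$\big||\mathbf g|^2-n\|g\|_M^2\big|\le\delta\,n\|g\|_M^2\qquad\text{for all such }g. \tag{6.6}$$

In particular, all leverages are at most $CN/n$.

Let $K'\in\mathcal K$, and let $\mathcal T\subset S_{K'}$ be a subspace with $M$-orthonormal basis $(g_l)$. The vector $w_{\mathcal T}=n^{-1/2}(\mathbf g_l^T\mathbf b_{K'})_l$ has mean zero. By Step 1 and (II),

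$$|w_{\mathcal T}|^2\le\eta(\dim\mathcal T+\log n) \tag{6.7}$$

for any polynomially long list of such subspaces.

Now let $K\le K'$, where only $K'$ need belong to $\mathcal K$. Let $Q$ be the difference of the two hat matrices. It is a projection of rank $d$. Use orthonormal bases of $S_K$ and of its orthogonal complement in $S_{K'}$, with corresponding vectors $w_1,w_2$ and empirical Gram blocks $G_{ij}$. Partitioned inversion and (6.6) give

$$|Q\mathbf b_{K'}|\le2|w_2-G_{21}G_{11}^{-1}w_1|\le2|w_2|+4\delta|w_1|\le\eta(d+N_0)^{1/2}, \tag{6.8}$$

because $\delta N^{1/2}\to0$. Moreover $Q\mathbf a_K=0$, and

$$|Q(\mathbf a_{K'}-\mathbf a_K)|^2=\min_{g\in S_K}|\mathbf a_{K'}-\mathbf a_K-\mathbf g|^2$$

lies between $(1-\delta)\Delta$ and $(1+\delta)\Delta$, where $\Delta=\Delta(K,K')$.

*Step 3: the errors.* For each vector $\nu$ used below, all of which are determined by the design, (III) gives

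$$\big||Q(\nu+\boldsymbol\varepsilon)|^2-|Q\nu|^2-\sigma^2d\big|\le\eta(|Q\nu|^2+d+N_0). \tag{6.9}$$

Taking $\nu=\mathbf a$ and using Step 2,

$$\big||Q\mathbf Y|^2-\Delta-\sigma^2d\big|\le\eta(\Delta+d+N_0). \tag{6.10}$$

Taking $K=0$ and $\nu=\mathbf b_{K'}$ gives $n\|\hat a_{K'}-a_{K'}\|_M^2=\{1+o(1)\}\sigma^2|K'|$, which proves (6.4). It also gives $\sup|\hat a_{K'}-a_{K'}|\le CNn^{-1/2}$. Together with Step 1, this shows that

$$\max_{K\in\mathcal K}\max_i|\hat e_i(K)-\varepsilon_i|\le\eta. \tag{6.11}$$

Next take $K=(K'_1,\dots,K'_{p-1},0)$. By (6.6), $|Q\mathbf g|^2\asymp n\|g_p\|^2$ for $g\in S_{K'}$. For $g=\hat a_{K'}-a_{K'}$, (6.8) and (6.9) give the first bound in (6.5). For $g=\hat a_{K'}-(0,\dots,0,\Pi_{K_p'}a_p)^T$, the vector $Q\mathbf g$ has the form $Q(\nu+\boldsymbol\varepsilon)$. Then (6.9) gives the second bound.

*Step 4: the criterion.* Let primes refer to $K'$. Then

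$$\mathrm{CV}(K)-\mathrm{CV}(K')=\sum_i(\hat e_i^2-\hat e_i'^2)\chi(h_i)-\sum_i\hat e_i'^2\{\chi(h_i')-\chi(h_i)\}.$$

We have $\hat e=\hat e'+Q\mathbf Y$, with the two terms orthogonal. Also $|\hat e'|\le Cn^{1/2}$ and $\chi(h_i)=1+O(N/n)$. So the first sum differs from $|Q\mathbf Y|^2$ by at most $\eta(|Q\mathbf Y|^2+1)$.

The weights $h_i'-h_i$ lie in $[0,1]$ and add up to $d$, and $\chi'(0)=2$. By (6.11) and (III), the second sum differs from $2\sigma^2d$ by at most $\eta(d+N_0)$. Since $R(K)-R(K')=\Delta-\sigma^2d$, (6.10) yields (6.3). □

From now on we work on the event of Lemma 1. Two models that are not nested are compared by applying (6.3) twice, through their coordinatewise maximum.

The next lemma says that the bias left by cross-validation is no larger than white noise at any resolution. It is in the spirit of the plug-in property of Bickel and Ritov (2003).

**Lemma 2.** *We have $R(\hat K)\le(1+\eta)\min_{\mathcal K}R=o(N)$. For integers $N_0\le L\le N$, we have $\Delta(\hat K,\hat K\vee L)\le CL$. For all $L\ge N_0$,*

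$$\|\Pi_Lb_{\hat K}\|^2\le CL/n. \tag{6.12}$$

**Proof.** Comparing $\hat K$ with any $K\in\mathcal K$ gives $R(\hat K)-R(K)\le\eta\{R(\hat K)+R(K)\}$. Condition 3 gives $\min R\le Cn^{1/(2\alpha_0+1)}=o(N)$.

For $K'=\hat K\vee L$ we have $d\le pL$ and $\mathrm{CV}(\hat K)\le\mathrm{CV}(K')$. So (6.3) gives $\Delta(\hat K,K')\le CL$.

Put $b=b_{\hat K}$. Every $g=\Pi_Lg$ belongs to $S_{K'}$, so $\langle b,g\rangle_M=\langle a_{K'}-a_{\hat K},g\rangle_M$. Therefore $\|\Pi_L(Mb)\|^2\le CL/n$. For $L>N$ the same bound follows from $n\|b\|^2=o(N)$.

Finally write $b=M^{-1}(Mb)$ and test against $g'=\Pi_Lg'$. The term $\Pi_{2L}(Mb)$ contributes at most $C\|g'\|(L/n)^{1/2}$. The remainder is bounded by (6.2) with $W=M^{-1}$. □

**Proof of Theorem 1.** Let $L^*$ attain the minimum in $r_n(a_p)$, and put $L=\max(L^*,\hat K_p)$. At frequencies $k\ge L$, the function $b_{\hat K,p}$ agrees with $a_p$. By (6.12),

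$$\|b_{\hat K,p}\|^2\le CL/n+\|a_p-\Pi_La_p\|^2\le C\{r_n(a_p)+\hat K_p/n\}.$$

Both assertions now follow from (6.5). □

**Proof of Theorem 2.** Fix $\kappa<\kappa'<1$ and a small $\epsilon>0$. The constants $C$ in this proof do not depend on $\epsilon$. Put $J=\hat K_p$ and $b=b_{\hat K}$. By Theorem 1, it suffices to obtain a contradiction from

$$J\ge n\,r_n(a_p)/\epsilon. \tag{6.13}$$

Note that (6.13) implies $\epsilon J\ge N_0$.

*Step 1: a competing model.* Put $x_j=\min(\hat K_j/J,1)$ for $j<p$. Choose a substitute $\xi$ for $x$ with $E\sum_j(\xi_j-x_j)\le\kappa'$. Below, $E$ refers to $\xi$ only. Define

$$K'_j=\max\{\hat K_j,\lceil(\xi_j+3\epsilon)J\rceil\}\quad(j<p),\qquad K'_p=\lceil3\epsilon J\rceil.$$

Since $J=o(N)$, we have $K'\in\mathcal K$. Since $\xi\ge x$,

$$E|K'|\le|\hat K|-(1-\kappa')J+C\epsilon J. \tag{6.14}$$

*Step 2: separated frequency bands.* Let $0=y_0<y_1<\dots<y_{\bar l}=1$ be the distinct numbers among $0,x_1,\dots,x_{p-1},1$. Put $\omega=\lfloor\epsilon^3J\rfloor$, which tends to infinity.

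For a shift $z\in[\epsilon J,2\epsilon J]$, let $\mathcal E$ be the set of frequencies within $3\omega$ of one of the points $y_lJ+z$. Then $\mathcal E\subset[0,2J)$. If $z$ is drawn uniformly, each frequency belongs to $\mathcal E$ with probability at most $C\epsilon^2$. By (6.12), we can therefore fix $z$ so that the part of $b$ on $\mathcal E$ has squared norm at most $C\epsilon^2J/n$.

Decompose

$$b=b^0+\sum_{l=1}^{\bar l}b^l+b^\infty.$$

Here $b^0$ has the frequencies in $\mathcal E\cup[0,z)$. The term $b^l$ has the remaining frequencies between $y_{l-1}J+z$ and $y_lJ+z$, and $b^\infty$ has the remaining frequencies above $J+z$. By (6.12),

$$\|b^0\|^2\le C\epsilon J/n,\qquad\|b^l\|^2\le CJ/n.$$

*Step 3: replacing $X_p$ in each band.* Let $v^l$ be $b^l$ with its last coordinate set to zero. Put $B_l=A_{y_l}(\xi)$ and

$$\tilde b^l=v^l-\tilde T_{B_l}v^l,$$

where $\tilde T_{B_l}$ approximates $T_{B_l}$ with degree $\omega$. Then

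$$\|\tilde b^l\|_M^2\le\int fV_{B_l}(u,v^l(u))\,du+CJ/(n\omega).$$

The vectors $b^l(u)$ and $v^l(u)$ differ only in coordinate $p$. Hence $V_{A_{y_l}(x)\cup\{p\}}(u,v^l(u))\le b^l(u)^T\Omega(u)b^l(u)$, and (3.1) gives

$$E\|\tilde b^l\|_M^2\le\|b^l\|_M^2+CJ/(n\omega). \tag{6.15}$$

Define a function $b'$ by

$$b'_j=b^0_j+\sum_l\tilde b^l_j+b^\infty_j\quad(j<p),\qquad b'_p=a_p-\Pi_{K'_p}a_p.$$

For $j<p$, the difference $\tilde b^l_j-b^l_j$ vanishes unless $\xi_j\ge y_l$. In that case its frequencies are below $y_lJ+z\le K'_j$. Thus $a-b'\in S_{K'}$, and so $\|b_{K'}\|_M\le\|b'\|_M$.

*Step 4: adding the bands.* Write $b'=e+\sum_l\tilde b^l+b^\infty$. Then $e_j=b^0_j$ for $j<p$. Since $b^\infty_p$ is a tail of $a_p$, the function $e_p$ is a part of $a_p$ with frequencies in $[K'_p,2J)$. By (6.13), the minimizer $L^*$ in $r_n(a_p)$ is at most $K'_p$, so $\|e_p\|^2\le r_n(a_p)\le\epsilon J/n$. Therefore $\|e\|^2\le C\epsilon J/n$.

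Expand $\|b'\|_M^2-\|b\|_M^2$. The term $\|b^\infty\|_M^2$ cancels, and the other terms are bounded as follows.

- Products involving $b^\infty-\Pi_{4J}b^\infty$ are at most $C/n$, by (6.2).
- All other terms involving $e$ or $b^0$ are at most $C\epsilon^{1/2}J/n$. Here we use $\|\Pi_{4J}b^\infty\|^2\le CJ/n$.
- Products between different bands, including $\Pi_{4J}b^\infty$, are at most $CJ/(n\omega)$, by (6.1).

The diagonal terms are controlled by (6.15). Combining this with (6.14),

$$E\,R(K')\le R(\hat K)-\{\sigma^2(1-\kappa')-C\epsilon^{1/2}-C/\omega\}J.$$

For small fixed $\epsilon$ and large $n$, some value of $\xi$ therefore satisfies

$$R(K')\le R(\hat K)-\tfrac12\sigma^2(1-\kappa')J. \tag{6.16}$$

*Step 5: returning to the criterion.* Put $K^*=\hat K\vee K'$. Its dimension exceeds those of $\hat K$ and $K'$ by at most $CJ$. Since $K^*\le\hat K\vee2J$, Lemma 2 gives $\Delta(\hat K,K^*)\le CJ$. By (6.16),

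$$\Delta(K',K^*)=\Delta(\hat K,K^*)+n\|b_{K'}\|_M^2-n\|b\|_M^2\le CJ.$$

So (6.3) and (6.16) imply $\mathrm{CV}(K')<\mathrm{CV}(\hat K)$ for large $n$. This is the required contradiction. □

**Proof of Theorem 3.** *Step 1: a dual certificate.* Choose $x$ for which the infimum in (3.2) exceeds one. Define $y_0,\dots,y_{\bar l}$ from $x$ as above, and let $\Xi=\{y_0,\dots,y_{\bar l}\}^{p-1}$.

For a law on $\Xi$, condition (3.1) need only be checked at $t=y_1,\dots,y_{\bar l}$. So every law on $\Xi$ gives a strictly positive mean to at least one of the functions

$$\xi\mapsto|\xi|-|x|-1,\qquad\xi\mapsto V_{A_{y_l}(\xi)}(u,v)-V_{A_{y_l}(x)\cup\{p\}}(u,v)\quad(v_p=0),$$

where $|\xi|$ and $|x|$ denote sums of coordinates. The set of laws is compact, so finitely many of these functions suffice. By the minimax theorem, a nonnegative combination of them is strictly positive on $\Xi$.

The first function must have positive weight, since all the others are nonpositive at $\xi=(1,\dots,1)$. Normalize its weight to one and absorb the other weights into the vectors $v$. We obtain finitely many triples $(t_i,u_i,v_i)$, $i=1,2,\dots$, with $t_i\in\{y_1,\dots,y_{\bar l}\}$.

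Choose cosine polynomials $w_i$ for which $w_i^2f$ is a probability density concentrated near $u_i$. Put

$$\mathcal V_i(A)=\int w_i^2fV_A(u,v_i)\,du,\qquad A_i=A_{t_i}(x)\cup\{p\}.$$

By continuity, if the concentration is close enough,

$$\min_{\xi\in\Xi}\Big\{\sum_i\mathcal V_i(A_{t_i}(\xi))+|\xi|\Big\}>\sum_i\mathcal V_i(A_i)+|x|+1. \tag{6.17}$$

*Step 2: the coefficient functions.* Put $J=\lceil c_0n^{1/(2\alpha+1)}\rceil$ and $\omega=\lceil J^{1/2}\rceil$. Define

$$k_i=\lfloor t_iJ\rfloor-5i\omega,\qquad g^i=\sigma(J/n)^{1/2}\,w_i\,\phi_{k_i}v_i.$$

The function $\sum_ig^i$ has last coordinate zero, frequencies below $J$, and norm at most $Cc_0^{\alpha+1/2}J^{-\alpha}$. For small $c_0$ its coordinates belong to $\mathcal F(\alpha,C_0)$. By the Riemann–Lebesgue lemma,

$$n\int(g^i)^TW_Ag^i=\sigma^2J\{\mathcal V_i(A)+o(1)\}. \tag{6.18}$$

We take $a=\sum_ig^i+a^\circ$, where $a^\circ$ is any background satisfying

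$$\|a^\circ-\Pi_{L_n}a^\circ\|^2=o(J/n)\quad\text{for some integers }N_0\le L_n=o(J). \tag{6.19}$$

This holds for $a^\circ=(0,\dots,0,a_p)^T$, uniformly over $a_p\in\mathcal F(\beta,C_0)$.

*Step 3: a model that uses the proxy.* Let $K^\circ_j=\max(\lceil x_jJ\rceil,L_n)$ for $j<p$, and $K_p^\circ=J$. The function $\Pi_{L_n}a^\circ+\sum_i\tilde T_{A_i}g^i$, with approximations of degree $\omega$, belongs to $S_{K^\circ}$. The terms $g^i-\tilde T_{A_i}g^i$ have frequencies more than $\omega$ apart. By (6.1), (6.18) and (6.19),

$$R(K^\circ)\le\sigma^2J\Big\{\sum_i\mathcal V_i(A_i)+|x|+1+o(1)\Big\}. \tag{6.20}$$

*Step 4: models that do not use it.* Consider a sequence $K\in\mathcal K$ with $R(K)=O(J)$ and $K_p=o(J)$. Pass to a subsequence along which every $K_j/J$ converges. For $j<p$, let $\xi_j$ be the largest $y_l$ not exceeding the limit of $K_j/J$. Put $B_i=A_{t_i}(\xi)$ and

$$\psi^i=\tilde W_{B_i}g^i,\qquad\psi=\sum_i\psi^i.$$

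The coordinates of $\psi^i$ in $B_i$ vanish. For $j\notin B_i$, including $j=p$, its frequencies exceed $K_j$ when $n$ is large. Hence $\int a_K^T\psi=0$, and

$$\|b_K\|_M^2\ge2\int b_K^T\psi-\int\psi^TM^{-1}\psi=2\int a^T\psi-\int\psi^TM^{-1}\psi.$$

By (6.1), (6.19) and the identity $W_AM^{-1}W_A=W_A$, each of the last two integrals equals $\sum_i\int(g^i)^TW_{B_i}g^i+o(J/n)$. Therefore

$$R(K)\ge\sigma^2J\Big\{\sum_i\mathcal V_i(B_i)+|\xi|-o(1)\Big\}.$$

By (6.17), this exceeds the bound (6.20) by a fixed multiple of $J$.

*Step 5: conclusion.* It follows that there is $c>0$ such that, for large $n$, every $K\in\mathcal K$ with $R(K)\le(1+c)\min R$ has $K_p\ge cJ$. Otherwise a sequence of counterexamples would contradict Steps 3 and 4. Lemma 2, (6.4) and (6.5) now give all the lower bounds. The upper bound follows from (6.4) and $R(\hat K)\le CJ$.

For the last assertion, take sample sizes with $n_{\nu+1}/n_\nu\to\infty$ and add the corresponding signals of Step 2. The sum has coordinates in $\mathcal F(\alpha,C_0)$ when $c_0$ is small. At sample size $n_\nu$, the earlier signals have frequencies $o(J)$, and the later ones have total squared norm $o(J/n)$. Both can be included in the background (6.19). □

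**Proof of Theorem 4.** Represent the covariates by unit vectors $x_1,\dots,x_p\in\mathbb R^p$ with Gram matrix $\Omega$. Put $J=n^{1/(2\alpha+1)}$ and

$$\bar x=q^{-1/2}\sum_{j\le q}x_j,\qquad\Gamma(t)=\sum_{j\le p}t_j^{2m}x_jx_j^T.$$

Let $\Gamma_k=k^{-2m}\Gamma(t)$ for $1\le k<N$, and $\Gamma_k=0$ for $k\ge N$. If $\hat G$ is replaced by its expectation, the smoother acts at frequency $k$ as $\Gamma_k(I+\Gamma_k)^{-1}$. Define

$$F_n(t)=\sum_{k\ge1}\big\{nk^{-2\alpha-1}\,\bar x^T(I+\Gamma_k)^{-\iota}\bar x+\sigma^2\operatorname{tr}\Psi(\Gamma_k)\big\}.$$

For GCV, $\iota=2$ and $\Psi(z)=z^2/(1+z)^2$. For REML, $\iota=1$ and $\Psi(z)=\log(1+z)-z/(1+z)$.

*Step 1: a lower bound for $F_n$.* For $1\le k<\max_jt_j$ we have $\operatorname{tr}\Psi(\Gamma_k)\ge\Psi(1)>0$. For $j\le q$ and $k\ge t_j$, put $y=(I+\Gamma_k)^{-1}\bar x$. Pairing $\bar x=y+\Gamma_ky$ with the vector dual to $x_j$ gives $q^{-1/2}\le C|y|$. Hence

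$$F_n(t)\ge c\Big(|t|+n\sum_{j\le q}t_j^{-2\alpha}\Big)\ge cJ. \tag{6.21}$$

Also $\sum_k\log\det(I+\Gamma_k)\le C|t|$, and the same bound holds for $\operatorname{tr}H_t$ on the event (6.6).

*Step 2: the criteria.* By (III), uniformly in $t$,

$$\mathbf Y^T(I-H_t)^\iota\mathbf Y-|\boldsymbol\varepsilon|^2=\mathbf a^T(I-H_t)^\iota\mathbf a-\sigma^2\operatorname{tr}\{I-(I-H_t)^\iota\}+O_P\big\{(|(I-H_t)\mathbf a|+|t|^{1/2})\log n\big\}.$$

The part of $\mathbf a$ with frequencies $k\ge N$ has squared length $O_P(nN^{-2\alpha})=o_P(J)$, so it is negligible. Let $\theta$ be the coefficient vector of the remaining part. For $\iota=1$ and $\iota=2$, its quadratic forms are, respectively,

$$n\min_\vartheta\{(\theta-\vartheta)^T\hat G(\theta-\vartheta)+\vartheta^T\Lambda\vartheta\},\qquad n\,|\hat G^{1/2}(\hat G+\Lambda)^{-1}\Lambda\theta|^2.$$

Replacing $\hat G$ by its expectation changes each by a factor $1+O(\delta)$. This follows from (6.6), together with the resolvent identity in the second case.

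The finite eigenvalues of $\hat G$ relative to $\Lambda$ also change by factors $1+O(\delta)$. They determine the traces and, up to a term free of $t$, the log determinant. Finally, $\hat\sigma^2\to\sigma^2$ by (6.11), and the GCV denominator adds $2\sigma^2\operatorname{tr}H_t+o_P(F_n)$.

By (6.21), each criterion thus equals a term free of $t$ plus $\{1+o_P(1)\}F_n(t)$, uniformly in $t$. So the selected value satisfies $F_n(\hat t)/\min F_n\to1$ in probability.

*Step 3: the limit.* Suppose that $t/J\to\tau$, with $\tau_1,\dots,\tau_q>0$. Then $F_n(t)/J$ is a Riemann sum for

$$\int_0^\infty\Big[z^{-2\alpha-1}\bar x^T\{I+z^{-2m}\Gamma(\tau)\}^{-\iota}\bar x+\sigma^2\operatorname{tr}\Psi\{z^{-2m}\Gamma(\tau)\}\Big]dz.$$

By diagonalization and $\alpha<m$, the integral equals

$$F(\tau)=c_1\,\bar x^T\Gamma(\tau)^{-\alpha/m}\bar x+c_2\operatorname{tr}\Gamma(\tau)^{1/(2m)},$$

with $0<c_1,c_2<\infty$. Negative powers are taken on the range of $\Gamma(\tau)$. Fatou's lemma gives $\liminf F_n/J\ge F(\tau)$. If $\tau_p>0$, dominated convergence gives $F_n/J\to F(\tau)$.

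Put $c_3=\min_{z>0}(c_1z^{-2\alpha}+c_2z)$. When $\tau_p=0$,

$$F(\tau)=\sum_{j\le q}(c_1q^{-1}\tau_j^{-2\alpha}+c_2\tau_j)\ge c_3\,q^{2\alpha/(2\alpha+1)}. \tag{6.22}$$

Now take $\tau_1=\dots=\tau_q$ and $\tau_p>0$. On the plane spanned by $\bar x$ and $x_p$, the matrix $\Gamma(\tau)$ equals $\tau_1^{2m}\bar x\bar x^T+\tau_p^{2m}x_px_p^T$. On the orthogonal complement it equals $\tau_1^{2m}I$. Its eigenvalues $\mu_1\ge\mu_2$ on the plane satisfy

$$\mu_1\ge\max(\tau_1,\tau_p)^{2m},\qquad\mu_1+\mu_2=\tau_1^{2m}+\tau_p^{2m},\qquad\mu_1\mu_2=(1-\rho^2)(\tau_1\tau_p)^{2m}.$$

By concavity, $\operatorname{tr}\Gamma^{1/(2m)}\le q\tau_1+\tau_p$. Since $\bar x^T\Gamma^{-1}\bar x=\tau_1^{-2m}$,

$$\bar x^T\Gamma^{-\alpha/m}\bar x\le\mu_1^{-\alpha/m}+\mu_2^{1-\alpha/m}\tau_1^{-2m}\le\tau_p^{-2\alpha}+(1-\rho^2)^{1-\alpha/m}\tau_1^{-2\alpha}.$$

Minimizing over $\tau_1$ and $\tau_p$ separately,

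$$\inf F\le c_3\Big[1+q^{2\alpha/(2\alpha+1)}(1-\rho^2)^{(m-\alpha)/\{m(2\alpha+1)\}}\Big].$$

By (4.1), this is smaller than the bound in (6.22). By (6.21), asymptotic minimizers of $F_n$ have $t_j\asymp J$ for $j\le q$. No subsequence of them can therefore have $t_p=o(J)$. Hence $\hat t_p\ge cJ$ with probability tending to one.

*Step 4: the error.* For fixed $t$ and given the design, the estimated coefficients of $a_p$ have a covariance matrix $\Sigma$ that is a diagonal block of

$$\sigma^2n^{-1}(\hat G+\Lambda)^{-1}\hat G(\hat G+\Lambda)^{-1}.$$

We have $\|\Sigma\|\le C/n$. A positive definite matrix $P$ satisfies $(P^{-2})_{ii}\ge P_{ii}^{-2}$, so $\Sigma_{kk}\ge c/n$ for $k<t_p$. By (III), the squared error is at least $(ct_p-C\log n)/n$, simultaneously for all $t$. □

**Proof of Theorem 5.** Let $\theta_k$ be the cosine coefficients of $a_p$. Write $e_k=\tilde\theta_k-\theta_k=\mu_k+\zeta_k$, where $\mu_k$ is the mean given the design. The vector $\zeta$ is linear in $\boldsymbol\varepsilon$, and its covariance has eigenvalues between $c/n$ and $C/n$. We claim that

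$$\sum_{k<L}\mu_k^2\le\eta L/n,\qquad N_0\le L\le N/2. \tag{6.23}$$

Let $b=b_{(N,\dots,N)}$. The frequencies of $Mb$ are at least $N$. So (6.1) gives $\|\Pi_Lb\|\le C\|b\|/N=o(n^{-1/2})$.

The rest of the bias is the least squares fit to $\mathbf b$. In $M$-orthonormal coordinates this fit is $n^{-1/2}\{w+O(\delta|w|)\}$, where $w$ is the vector in (6.7) for the whole model space. The map $g\mapsto\Pi_Lg_p$ is bounded and has rank $L$. Applying (6.7) to the orthogonal complement of its kernel, and using $\delta|w|\to0$, proves (6.23).

By (6.23), (6.11) and (III), uniformly in $L$,

$$\sum_{k<L}e_k^2=\{1+o(1)\}\sum_{k<L}\hat v_k\asymp L/n.$$

Hence the loss $\ell(L)=\|\Pi_L\tilde a_p-a_p\|^2$ is of order $\|a_p-\Pi_La_p\|^2+L/n$. The criterion in (2.2) equals

$$\ell(L)-\|a_p\|^2+2\sum_{k<L}(\hat v_k-e_k^2)-2\sum_{k<L}\theta_ke_k.$$

For $L<L'$, (6.23) and (III) give

$$\Big|\sum_{L\le k<L'}\theta_ke_k\Big|\le\eta\,\|a_p-\Pi_La_p\|(L'/n)^{1/2}\le\eta\{\ell(L)+\ell(L')\}.$$

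Thus differences of the criterion and of the loss agree up to $\eta\{\ell(L)+\ell(L')\}$, which proves the first inequality. The second follows because the minimizer in $r_n(a_p)$ is $o(N)$. □

**Proof of Proposition 1.** (a) The calculation is related to the analysis of orthogonal least squares by Soussen, Gribonval, Idier and Herzet (2013).

Put $\bar\gamma_j=\sup_u|\gamma_j(u)|$. Form $\xi$ by raising the single coordinate $x_j$ to one with probability $\bar\gamma\bar\gamma_j$, and leave $x$ unchanged with probability $1-\bar\gamma^2$. The expected cost is at most $\bar\gamma^2$, so it remains to check (3.1).

Fix $u,v$ and $A=A_t(x)$, and use the conditional inner product at $u$. Let $P$ project on the covariates in $A$. Put $Z=(I-P)v^TX$ and $\theta_j=\|PX_j\|^2$. The gain $G_j=V_A-V_{A\cup\{j\}}$ satisfies

$$\langle Z,X_j\rangle^2=(1-\theta_j)G_j.$$

Let $\bar\theta=\sum_{j<p}\bar\gamma_j\theta_j$. We have $PX_p=\sum_j\gamma_jPX_j$. Since $v_p=0$, we also have $\langle Z,X_p\rangle=\sum_j\gamma_j\langle Z,X_j\rangle$. The Cauchy–Schwarz inequality gives

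$$\theta_p\le\bar\gamma\bar\theta,\qquad(1-\theta_p)G_p\le(\bar\gamma-\bar\theta)\sum_{j<p}\bar\gamma_jG_j.$$

As $\bar\gamma\le1$, we have $\bar\gamma-\bar\theta\le\bar\gamma(1-\bar\gamma\bar\theta)\le\bar\gamma(1-\theta_p)$. Hence $G_p\le\sum_j\bar\gamma\bar\gamma_jG_j$, which is (3.1).

(b) and (c). Take $x=0$ and $t=1$, and put $G_B=V_\emptyset-V_B$. Every substitute satisfies $E\,G_{A_1(\xi)}\ge G_{\{p\}}$ and $\sum_j\xi_j\ge|A_1(\xi)|$. So, for any $u$ and any nonzero $v$ with $v_p=0$,

$$\kappa\ge G_{\{p\}}\Big/\max_{\emptyset\ne B\subset\{1,\dots,p-1\}}\frac{G_B}{|B|}.$$

For (b), take $v_j=\operatorname{sign}\gamma_j$. Then $G_B\le|B|$ and $G_{\{p\}}=(\sum_j|\gamma_j|)^2$. For (c), take $v_j=\gamma_j$. Then $G_{\{p\}}=\rho^4$, $G_{\{j\}}=\rho_j^2$, and $G_B/|B|\le\rho^2/2$ for $|B|\ge2$. In both cases the ratio exceeds one. □

## References

Benhaddou, R., Chokri, K. and Pinschenat, J. (2026). Minimax estimation for varying coefficient model via Laguerre series. arXiv:2603.08538.

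Bickel, P. J. and Ritov, Y. (2003). Nonparametric estimators which can be "plugged-in". *Ann. Statist.* **31** 1033–1053.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* **334** 495–500.

Fan, J. and Zhang, W. (1999). Statistical estimation in varying coefficient models. *Ann. Statist.* **27** 1491–1518.

Fotheringham, A. S., Yang, W. and Kang, W. (2017). Multiscale geographically weighted regression (MGWR). *Ann. Amer. Assoc. Geogr.* **107** 1247–1265.

Gu, C. and Wahba, G. (1991). Minimizing GCV/GML scores with multiple smoothing parameters via the Newton method. *SIAM J. Sci. Statist. Comput.* **12** 383–398.

Hastie, T. and Tibshirani, R. (1993). Varying-coefficient models. *J. Roy. Statist. Soc. Ser. B* **55** 757–796.

Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

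Huang, J. Z., Wu, C. O. and Zhou, L. (2002). Varying-coefficient models and basis function approximations for the analysis of repeated measurements. *Biometrika* **89** 111–128.

Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.* **52** 793–816.

Klopp, O. and Pensky, M. (2015). Sparse high-dimensional varying coefficient model: nonasymptotic minimax study. *Ann. Statist.* **43** 1273–1299.

Leng, C., Lin, Y. and Wahba, G. (2006). A note on the lasso and related procedures in model selection. *Statist. Sinica* **16** 1273–1284.

Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Ann. Statist.* **15** 958–975.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* **18**, no. 82.

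Shibata, R. (1981). An optimal selection of regression variables. *Biometrika* **68** 45–54.

Soussen, C., Gribonval, R., Idier, J. and Herzet, C. (2013). Joint $k$-step analysis of orthogonal matching pursuit and orthogonal least squares. *IEEE Trans. Inform. Theory* **59** 3158–3174.

Tropp, J. A. (2004). Greed is good: algorithmic results for sparse approximation. *IEEE Trans. Inform. Theory* **50** 2231–2242.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** 389–434.

van de Geer, S. and Muro, A. (2015). Penalized least squares estimation in the additive model with different smoothness for the components. *J. Statist. Plann. Inference* **162** 43–61.

Wahl, M. (2014). A theory of nonparametric regression in the presence of complex nuisance components. arXiv:1403.1088.

Wood, S. N. (2011). Fast stable restricted maximum likelihood and marginal likelihood estimation of semiparametric generalized linear models. *J. Roy. Statist. Soc. Ser. B* **73** 3–36.

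Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. *J. Mach. Learn. Res.* **7** 2541–2563.
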